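# Most Budgets Can Be Exceptional for the Optimal Resource-Constrained Value

Claude

*Autonomous unpublished manuscript*

**Abstract**

When only a fraction $\kappa$ of a population can be treated, the optimal rule treats those whose conditional treatment effect exceeds a threshold determined by the budget $\kappa$. Root-$n$ inference for its value rests on conditions at that threshold, which have been defended on the ground that the threshold is an arbitrary number. We determine how far this argument goes. We assume bounded outcomes, known treatment probabilities bounded away from zero and one, and a covariate density bounded above and below on $[0,1]^p$.

For $\beta$-Hölder treatment effects, a one-step estimator is efficient at every budget whose threshold avoids a set of Hausdorff dimension at most $\min\{1,p/(2\beta)\}$, and no estimator guarantees a smaller dimension. Yet most budgets can have their thresholds in this set. For every estimator, $\delta>0$ and $\gamma>\beta/(2\beta+p)$, there is a fixed law without ties at which the value is pathwise differentiable for every budget, but the error is not $O_P(n^{-\gamma})$ on a set of budgets of measure above $1-\delta$. If $\beta<p/2$, root-$n$ consistency can fail at almost every budget even when the treatment effect has a density. Over a Denjoy–Carleman class of infinitely smooth effects, root-$n$ estimation at all laws and budgets is possible exactly when the class is quasi-analytic.

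# 1 Introduction

Suppose that a binary treatment can be given to no more than a fraction $\kappa$ of a population, and that recipients may be chosen using baseline covariates. The best rule ranks individuals by their conditional average treatment effect, or blip, and treats those above a threshold. Its mean outcome is the optimal resource-constrained (R-C) value. Luedtke and van der Laan (2015) derived the canonical gradient of this parameter and gave an efficient estimator. Their analysis requires the blip to have a finite, positive density at the threshold, and to be estimated quickly enough.

Without a constraint the threshold is zero, where treatment effects may well accumulate. Luedtke and van der Laan argued that an active constraint improves matters for continuous covariates, because it moves the threshold to an arbitrary point determined by $\kappa$. They also remarked that conditions can be given for root-$n$ consistency at all laws. One might therefore hope to drop the density condition when the blip is smooth, at least for most budgets.

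Other positive results also restrict the behavior of the blip near the threshold. Bhattacharya and Dupas (2012) had earlier obtained root-$n$ normality under a budget using kernel estimators. Feng et al. (2026) treat a range of budgets whose thresholds are regular values, and Chen et al. (2025) use a similar nonvanishing gradient condition for the unconstrained value. Luedtke and van der Laan (2016) and Whitehouse et al. (2026) allow exact ties in the unconstrained problem, and control near ties through margin conditions like that of Audibert and Tsybakov (2007).

The negative results that we know of do not settle the question. Hirano and Porter (2012) concern laws at which the parameter is not differentiable. Lepski et al. (1999) and Cai and Low (2011) give minimax lower bounds for the $L^1$ norm, which correspond to one threshold and to laws that change with $n$. Closest in spirit, Ritov and Bickel (1990) showed that a finite information bound can be unattainable in models without smoothness restrictions. We need a single smooth law that is difficult at most budgets simultaneously.

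We show that the argument from arbitrariness holds for thresholds, given enough smoothness, but fails for budgets. With $p$ covariates and a $\beta$-Hölder blip, the thresholds at which root-$n$ estimation fails have minimax Hausdorff dimension exactly $\min\{1,p/(2\beta)\}$. They are thus negligible when $\beta>p/2$. However, a budget drawn uniformly at random produces a threshold distributed like the blip itself, truncated at zero. Budgets therefore favor the places where treatment effects cluster. We give laws at which, for all but a small fraction of budgets, the value cannot be estimated at a polynomially faster rate than the whole blip function. To our knowledge both this and the dimension formula are new.

The construction combines three classical ideas: the staircase functions of Whitney (1935), the moment-matching priors of Lepski et al. (1999), and the superposition of scales used for individual lower bounds by Antos et al. (2000). The additional work is to place a difficult problem beside almost every point of a Cantor set of thresholds, while controlling a threshold that moves with the law.

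Section 2 defines the problem and gives the canonical gradient without a density condition. Section 3 presents an estimator and bounds its exceptional set. Section 4 gives the lower bounds and treats infinitely smooth blips. Section 5 discusses what remains open. Proofs are collected in the appendix.

# 2 Optimal R-C value and its canonical gradient

We observe $n$ i.i.d. copies of $O=(W,A,Y)\sim P$, where $W\in[0,1]^p$, $A\in\{0,1\}$ and $Y\in[0,1]$. Let $\bar Q_P(a,w)\triangleq E_P[Y\mid A=a,W=w]$, and let $b_P\triangleq\bar Q_P(1,\cdot)-\bar Q_P(0,\cdot)$ be the blip. The model $\mathcal M$ consists of the laws satisfying the following conditions.

M1) The treatment mechanism $g(a|w)$ is a known function bounded away from zero.

M2) $W$ has a density bounded away from zero and infinity on $[0,1]^p$.

M3) $b_P$ is continuous.

The submodel $\mathcal M_\beta$ requires $b_P\in C^\beta$, meaning that its derivatives of order $\lceil\beta\rceil-1$ exist and are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$. For sets, $|\cdot|$ denotes Lebesgue measure and $\dim$ denotes Hausdorff dimension.

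A rule $d:[0,1]^p\to[0,1]$ gives the probability of treatment. For a budget $\kappa\in(0,1)$, the optimal R-C value is

$$\Psi_\kappa(P)\triangleq\max\left\{E_P[\bar Q_P(0,W)+d(W)b_P(W)]:E_P[d(W)]\le\kappa\right\}.$$

Let $\mu_P$ be the law of $b_P(W)$, and define

$$S_P(t)\triangleq\mu_P(t,\infty),\qquad \eta_P(\kappa)\triangleq\inf\{t:S_P(t)\le\kappa\},\qquad \tau_P(\kappa)\triangleq\max\{\eta_P(\kappa),0\}.$$

If treatment is unlimited but has price $t\ge 0$, the optimal net value is $\Pi_t(P)\triangleq E_P[\bar Q_P(0,W)+(b_P(W)-t)_+]$. The two problems are related by the familiar duality (cf. Rockafellar and Uryasev, 2000)

$$\Psi_\kappa(P)=\min_{t\ge0}\{\kappa t+\Pi_t(P)\},\quad\text{with the minimum attained at }t=\tau_P(\kappa).\tag{1}$$

Indeed, $db_P\le td+(b_P-t)_+$ for every rule. At $t=\tau_P(\kappa)$, equality in (1) is achieved by thresholding, with ties randomized to exhaust the budget when $\tau_P(\kappa)>0$. This argument does not use M2) or M3).

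For $P\in\mathcal M$ the support of $\mu_P$ is an interval, possibly a single point. Hence

$$S_P(t)>\kappa\ \text{ for }t<\eta_P(\kappa),\qquad S_P(t)<\kappa\ \text{ for }t>\eta_P(\kappa).\tag{2}$$

We will also use the quantile transform:

$$|\{\kappa:\eta_P(\kappa)\in F\}|=\mu_P(F)\quad\text{for every Borel set }F.\tag{3}$$

Let $\Gamma_a\triangleq\bar Q_P(a,W)+I(A=a)\{Y-\bar Q_P(a,W)\}/g(a|W)$. With $\tau=\tau_P(\kappa)$, define

$$D_{\kappa,P}(O)\triangleq\Gamma_0+I(b_P(W)>\tau)(\Gamma_1-\Gamma_0-\tau)+\kappa\tau-\Psi_\kappa(P).$$

This is the gradient found by Luedtke and van der Laan (2015). An envelope argument shows that it remains the gradient without their density condition.

**Lemma 1.** *Let $P\in\mathcal M$ and suppose that $\mu_P$ has no atom at $\tau_P(\kappa)$. Then $\Psi_\kappa$ is pathwise differentiable at $P$ along the paths $dP_\epsilon=(1+\epsilon h)dP$, with $h$ bounded and of mean zero. Its canonical gradient is $D_{\kappa,P}$.*

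We call an estimator *efficient* at $(\kappa,P)$ if it is asymptotically linear with influence curve $D_{\kappa,P}$.

By an estimator $T$ we mean any sequence of jointly measurable functions $T_n(\kappa)=T_n(\kappa;O_1,\dots,O_n)$. Its *exceptional budgets* for the rate $n^{-\gamma}$ are

$$\mathcal K_\gamma(T,P)\triangleq\{\kappa\in(0,1):T_n(\kappa)-\Psi_\kappa(P)\text{ is not }O_P(n^{-\gamma})\}.$$

Its *exceptional thresholds* are $\tau_P(\mathcal K_\gamma(T,P))$. No uniformity in $P$ or $\kappa$ is required. Throughout, we write

$$r\triangleq\frac{\beta}{2\beta+p},\qquad s\triangleq\frac{\gamma}{r}-1.$$

For $\gamma=1/2$ we have $s=p/(2\beta)$.

# 3 Estimating the optimal R-C value

We use a sample-split, one-step version of the estimator of Luedtke and van der Laan (2015).

1. Set aside $m=\lceil n/\log n\rceil$ observations for training. Let $P_n$ be the empirical distribution of the others.

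2. From the training sample, obtain an estimate $b_n$ of $b_P$. Also obtain a $[0,1]$-valued estimate $\bar Q_n$ that is $L^2(P)$-consistent at every law, for example by nearest neighbors (Stone, 1977). Let $\Gamma_{a,n}$ be $\Gamma_a$ with $\bar Q_n$ in place of $\bar Q_P$.

3. Let $\tau_n\triangleq\max[0,\inf\{t:P_nI(b_n>t)\le\kappa\}]$.

4. Let $d_n$ equal one where $b_n>\tau_n$ and zero where $b_n<\tau_n$. On ties, use a constant that gives $P_nd_n=\kappa$ if $\tau_n>0$, and use zero otherwise.

5. Report $\hat\Psi_n(\kappa)\triangleq P_n[\Gamma_{0,n}+d_n(\Gamma_{1,n}-\Gamma_{0,n})]$.

For a price $t$, the corresponding estimator is $\hat\Pi_n(t)\triangleq P_n[\Gamma_{0,n}+I(b_n>t)(\Gamma_{1,n}-\Gamma_{0,n}-t)]$.

**Lemma 2.** *Let $P\in\mathcal M$ and $\tau=\tau_P(\kappa)$. Suppose that $\|b_n-b_P\|_\infty\le e_n$ with probability approaching one, where $e_n\to0$ is deterministic. Put $\rho_n\triangleq e_n\,\mu_P\{t:0<|t-\tau|\le2e_n\}$. Then $\hat\Psi_n(\kappa)-\Psi_\kappa(P)=O_P(n^{-1/2}+\rho_n)$. If $\mu_P$ has no atom at $\tau$, then*

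$$\hat\Psi_n(\kappa)-\Psi_\kappa(P)=\frac1n\sum_{i=1}^nD_{\kappa,P}(O_i)+O_P(\rho_n)+o_P(n^{-1/2}).$$

*The first conclusion also holds for $\hat\Pi_n(\tau)-\Pi_\tau(P)$ at any fixed price $\tau\ge0$.*

In $\mathcal M_\beta$, we obtain $b_n$ by least squares regression of $(2A-1)Y/g(A|W)$ on piecewise polynomials of degree $\lceil\beta\rceil-1$. We use congruent cubes with side of order $(\log m/m)^{1/(2\beta+p)}$. This estimate has the usual uniform rate (Stone, 1982),

$$\|b_n-b_P\|_\infty=O_P\{(\log m/m)^r\},\tag{4}$$

so we may take $e_n=n^{-r}\log n$. In particular, the error of $\hat\Psi_n$ is $O_P(n^{-r}\log n)$ at every budget. It is smaller unless $\mu_P$ concentrates near the threshold. To quantify this, let

$$F_s(P)\triangleq\left\{t:\liminf_{h\downarrow0}\frac{\log\mu_P[t-h,t+h]}{\log h}\le s\right\},$$

where the ratio is $+\infty$ if the interval has no mass.

**Theorem 3.** *Let $P\in\mathcal M_\beta$ and $r<\gamma\le1/2$. Then $\dim F_s(P)\le\min\{1,s\}$. At every budget with $\tau_P(\kappa)\notin F_s(P)$,*

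$$\hat\Psi_n(\kappa)-\Psi_\kappa(P)=\frac1n\sum_{i=1}^nD_{\kappa,P}(O_i)+o_P(n^{-\gamma}).$$

*At every price $t\notin F_s(P)$, we have $\hat\Pi_n(t)-\Pi_t(P)=O_P(n^{-\gamma})$.*

When $\beta>p/2$, the priced value is therefore root-$n$ estimable at almost every price, for every law in $\mathcal M_\beta$. By (3), the corresponding claim for budgets depends on $\mu_P(F_s(P))$ rather than on $|F_s(P)|$.

# 4 Lower bounds for all estimators

Call $P\in\mathcal M$ *benign* if $W$ is uniform, $Y$ is binary, $\bar Q_P(0,\cdot)=1/2$, $b_P>0$, and $\mu_P$ has no atoms. At a benign law, every budget gives an active constraint and an almost surely unique, deterministic optimal rule. By Lemma 1, every $\Psi_\kappa$ is pathwise differentiable there with a bounded gradient. The unconstrained optimal value is simply the mean under treatment, which inverse probability weighting estimates at the root-$n$ rate. All of our examples are benign.

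## 4.1 Hölder blips

**Theorem 4.** *Fix $\beta>0$, $r<\gamma\le1/2$ and $\delta\in(0,1)$. There is a sequence $n_j\to\infty$ with the following property. For every estimator $T$, there are a benign $P\in\mathcal M_\beta$ and a measurable $K\subset(0,1)$ such that*

$$n_j^\gamma\,|T_{n_j}(\kappa)-\Psi_\kappa(P)|\to\infty\quad\text{in probability, for every }\kappa\in K.\tag{5}$$

*Moreover,*

*i) $|K|>1-\delta$;*

*ii) $\dim\tau_P(K)\ge\min\{1,s\}$;*

*iii) if $\gamma>2r$, then $|K|=1$ and $\mu_P$ has a density bounded away from zero on its support.*

The law depends on $T$, as it must, but not on $n$ or $\kappa$. The Hölder norm of its blip can be made as small as we wish. Applying the theorem to interval midpoints shows that confidence intervals of length $O_P(n^{-\gamma})$ have coverage tending to zero along $n_j$, for every $\kappa\in K$.

Theorems 3 and 4 together give the exact size of both exceptional sets.

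**Corollary 5.** *For $\beta>0$ and $r<\gamma\le1/2$,*

$$\min_T\max_{P\in\mathcal M_\beta}\dim\tau_P\big(\mathcal K_\gamma(T,P)\big)=\min\left\{1,\frac\gamma r-1\right\},\qquad \inf_T\sup_{P\in\mathcal M_\beta}|\mathcal K_\gamma(T,P)|=1.$$

*For the root-$n$ rate, the first quantity is $\min\{1,p/(2\beta)\}$.*

For comparison, the critical values of a $k$ times continuously differentiable function on $\mathbb R^p$ have dimension at most $p/k$ (Federer, 1969, Theorem 3.4.3). This is the bound available for the thresholds excluded by a nonvanishing gradient condition. The exponent in Corollary 5 is half as large.

## 4.2 Infinitely smooth blips

Since $r\to1/2$ as $\beta\to\infty$, one may ask whether infinite smoothness restores the root-$n$ rate. Let $(M_k)$ be a nondecreasing, log-convex sequence with $M_0=1$. Let $\mathcal M\{M\}$ contain those $P\in\mathcal M$ whose blip lies in the corresponding Denjoy–Carleman class: for some $C$ depending on $P$,

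$$\|\partial^\alpha b_P\|_\infty\le C^{|\alpha|+1}M_{|\alpha|}\quad\text{for every multi-index }\alpha.$$

The class is called quasi-analytic if $\sum_kM_{k-1}/M_k=\infty$. The analytic class $M_k=k!$ is quasi-analytic. The Gevrey classes $M_k=(k!)^a$, $a>1$, are not.

**Theorem 6.**

*i) There is an estimator, not depending on $M$, with the following property whenever the class is quasi-analytic. It is root-$n$ consistent at every $P\in\mathcal M\{M\}$ and every budget, and it is efficient there if $b_P$ is not constant.*

*ii) If the class is not quasi-analytic, then for every estimator $T$ and $\delta\in(0,1)$ there are a benign $P\in\mathcal M\{M\}$, a sequence $n_j\to\infty$ and a set $K$ with $|K|>1-\delta$ for which (5) holds with $\gamma=1/2$.*

## 4.3 Discussion of the conditions for root-$n$ estimation

**The density condition.** Let $\beta>p/2$. A finite derivative of $S_P$ at the threshold suffices for efficiency, by Theorem 3. Theorem 4 shows that this requirement, which is part of condition C2) of Luedtke and van der Laan (2015), cannot be replaced by the absence of ties. This remains so if we ask only for root-$n$ consistency at a fixed positive fraction of budgets.

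**The rate condition.** Those authors control their remainder when the blip and threshold are estimated uniformly at a rate faster than $n^{-1/4}$. Take any $r<1/4$, which corresponds to $\beta<p/2$, and apply Theorem 4 iii) with $\gamma=1/2$. Then $S_P$ is continuous and, by (3), has a finite nonzero derivative at the threshold of almost every budget. Their conditions C1) through C5) on the law thus hold at almost every budget, and yet root-$n$ consistency fails at almost every budget. The exponent $1/4$ cannot be lowered by changing the estimator or by discarding some budgets.

**The fraction $\delta$.** If $\beta>p/2$, then Theorem 3 and (3) bound $|\mathcal K_{1/2}(\hat\Psi,P)|$, at a benign law, by the mass of the singular part of $\mu_P$. If also $\beta>1$, the blip has nonzero gradient on an open set, so this mass is less than one. In that range we cannot take $\delta=0$.

# 5 Discussion and future work

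We have compared two ways of making a treatment threshold arbitrary. In $\mathcal M_\beta$ with $\beta>p/2$, almost every price gives a root-$n$ problem. For budgets, the best exponent that can be guaranteed on any fixed positive fraction of $(0,1)$ is $\beta/(2\beta+p)$. That exponent is already available at every budget, up to a logarithm. A constraint can even turn a root-$n$ problem into a nonparametric one without creating any ties.

Our examples have treatment effects that cluster at many scales. We do not claim that such laws are common. They show that a density or margin condition is a substantive assumption about the population, which neither finite smoothness nor an arbitrary choice of budget supplies.

The lower bounds also hold when the treatment mechanism is unknown, since that enlarges the model. We have not found the exact dimension in that setting. We also leave open whether an absolutely continuous $\mu_P$ permits root-$n$ estimation at almost every budget in the boundary case $\beta=p/2$.

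# Appendix: Proofs

We drop the subscript $P$ when the law is clear.

## Proofs for Section 2

*Proof of Lemma 1.* Along the path, the marginal density of $W$ is multiplied by $1+\epsilon E[h\mid W]$. Also $\bar Q_\epsilon=\bar Q+\epsilon\dot Q+O(\epsilon^2)$ uniformly, where $\dot Q(A,W)=E[(Y-\bar Q(A,W))h\mid A,W]$. Hence, for some $C$,

$$S(t+C|\epsilon|)-C|\epsilon|\le S_{P_\epsilon}(t)\le S(t-C|\epsilon|)+C|\epsilon|.$$

By (2), $\tau_\epsilon\triangleq\tau_{P_\epsilon}(\kappa)\to\tau$. By (1),

$$\Pi_{\tau_\epsilon}(P_\epsilon)-\Pi_{\tau_\epsilon}(P)\le\Psi_\kappa(P_\epsilon)-\Psi_\kappa(P)\le\Pi_\tau(P_\epsilon)-\Pi_\tau(P).$$

Put $\dot b=\dot Q(1,\cdot)-\dot Q(0,\cdot)$. For any $t_\epsilon\to\tau$, the quotient $\{(b_\epsilon-t_\epsilon)_+-(b-t_\epsilon)_+\}/\epsilon$ is bounded, and it tends to $I(b>\tau)\dot b$ wherever $b\ne\tau$. By dominated convergence, both outer terms above, divided by $\epsilon$, tend to

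$$E[\dot Q(0,W)+I(b>\tau)\dot b]+E[h\{\bar Q(0,W)+(b-\tau)_+\}]=E[D_{\kappa,P}\,h].$$

Finally, $D_{\kappa,P}$ has mean zero and $E[D_{\kappa,P}\mid A,W]$ depends only on $W$. It is therefore canonical whether or not $g$ is known. □

## Proofs for Section 3

*Proof of Lemma 2.* We work on the event $\|b_n-b\|_\infty\le e_n$. The law of large numbers and (2) give $\tau_n\to\tau$ in probability. By (1),

$$\hat\Psi_n(\kappa)-\Psi_\kappa(P)=(P_n-P)[\bar Q(0,\cdot)+(b-\tau)_+]+N_n+\tau(P_nd_n-\kappa)-R_n^+-R_n^-,$$

where

$$N_n=P_n[(1-d_n)\{\Gamma_{0,n}-\bar Q(0,\cdot)\}+d_n\{\Gamma_{1,n}-\bar Q(1,\cdot)\}],$$

$$R_n^+=P_n[(1-d_n)(b-\tau)_+],\qquad R_n^-=P_n[d_n(\tau-b)_+].$$

The term $\tau(P_nd_n-\kappa)$ is zero with probability approaching one.

**Step 1: The remainders.** If no observation with $d_n<1$ has $b>\tau+2e_n$, then $R_n^+\le2e_nP_nI(0<|b-\tau|\le2e_n)$. This bound is $O_P(\rho_n)$ by Markov's inequality.

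Otherwise $\tau_n>\tau+e_n$. Then $d_n\le I(b>\tau)$ and $P_nd_n=\kappa\ge PI(b>\tau)$. Every observation with $d_n<1$ has $b\le\tau_n+e_n$, so

$$R_n^+\le(|\tau_n-\tau|+e_n)\,|(P_n-P)I(b>\tau)|=o_P(n^{-1/2}).$$

Similarly, $R_n^-$ satisfies the first bound unless some observation with $d_n>0$ has $b<\tau-2e_n$. In that case $0\le\tau_n<\tau-e_n$. Then $\tau>0$, $d_n\ge I(b\ge\tau)$ and $P_nd_n\le\kappa\le PI(b\ge\tau)$. It follows that

$$R_n^-\le(|\tau_n-\tau|+e_n)\,|(P_n-P)I(b\ge\tau)|=o_P(n^{-1/2}).$$

**Step 2: The leading terms.** Condition on the training sample and all covariates. Then $d_n$ is fixed, and the summands of $N_n$ are independent, bounded and centered. Thus $N_n=O_P(n^{-1/2})$, which proves the first claim.

If there is no atom at $\tau$, then

$$P_n|d_n-I(b>\tau)|\le P_nI(|b-\tau|\le|\tau_n-\tau|+e_n)=o_P(1).$$

Also $P_n\{\bar Q_n(a,\cdot)-\bar Q(a,\cdot)\}^2=o_P(1)$. Replacing $d_n$ and $\Gamma_{a,n}$ by $I(b>\tau)$ and $\Gamma_a$ therefore changes $N_n$ by a conditionally centered term with conditional variance $o_P(1/n)$. After this replacement, the two leading terms sum to $P_nD_{\kappa,P}$. Because $m/n\to0$, this differs from the full-sample average by $o_P(n^{-1/2})$.

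For a fixed price, the same decomposition holds with $d_n=I(b_n>\tau)$ and without the term $\tau(P_nd_n-\kappa)$. Only the first case of Step 1 can then occur for either remainder. □

*Proof of (4).* Let $h$ be the side of the cubes. On each cube, use a rescaled copy of one fixed polynomial basis, and normalize sums by $mh^p$. By M2), the expected Gram matrices have eigenvalues bounded away from zero. Bernstein's inequality and a union bound show that all Gram entries, and all sums of basis functions times regression errors, are within $O_P[\{\log m/(mh^p)\}^{1/2}]$ of their means. The Taylor approximation error is $O(h^\beta)$ on every cube. The normal equations then give a uniform error of order $h^\beta+\{\log m/(mh^p)\}^{1/2}$. □

*Proof of Theorem 3.* Fix $s'>s$. Every $t\in F_s(P)$ is the center of arbitrarily short intervals with $\mu[t-h,t+h]\ge h^{s'}$. Given any upper bound on the radii, Vitali's covering lemma provides disjoint such intervals, of radii $h_i$, whose fivefold enlargements cover $F_s(P)$. Since $\sum_i(10h_i)^{s'}\le10^{s'}$, we have $\dim F_s(P)\le s'$. Now let $s'\downarrow s$.

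If $\tau\notin F_s(P)$, then $\mu[\tau-h,\tau+h]\le h^{s'}$ for some $s'>s$ and all small $h$. There is then no atom at $\tau$. With $e_n=n^{-r}\log n$, we get $\rho_n=O(e_n^{1+s'})=o(n^{-\gamma})$, because $r(1+s)=\gamma$. Lemma 2 completes the proof. □

## Proofs for Section 4

Both lower bounds use one random function, built from a staircase, random bumps and a term that breaks ties. Fix $\delta\in(0,1)$ and put $q=2^p$. The construction takes as input heights $\lambda_j$ and integers $H_j$ such that, for some constants $j_0\ge1$ and $C$,

$$\lambda_0=1,\qquad 0<\lambda_j\le\lambda_{j-1}/q\quad(j\ge1),\qquad 2^{j/2}\le H_j\le2^{Cj}\quad(j\ge j_0).\tag{A.1}$$

**The staircase.** Let $\delta_j=\delta/(2pj^2)$, $\ell_0=1$ and $\ell_j=(1-\delta_j)\ell_{j-1}/2$, so that $\ell_j\asymp2^{-j}$. We index cubes by words $\omega$ in the alphabet $\{0,\dots,q-1\}$, starting from $\mathcal C_\emptyset=[0,1]^p$. The length $|\omega|$ is the level of the cube.

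Given $\mathcal C_\omega$ of level $j-1$, cut it into $q$ congruent cubes. Let $\mathcal C_{\omega i}$ be the closed cube of side $\ell_j$ concentric with the $i$th of these. The margin around it has width $\delta_j\ell_{j-1}/4$. By mollifying an indicator, choose a smooth $[0,1]$-valued function $\phi_{\omega i}$ that equals one on $\mathcal C_{\omega i}$ and vanishes beyond half of this margin. Its derivatives of order $k$ are $O\{(j^22^j)^k\}$ for each fixed $k$.

For each word of length $j$, the cube $\mathcal C_\omega$ contains an open corner cube $\mathcal R_\omega$ of side $\delta_{j+1}\ell_j/8$ on which all cutoffs of higher level vanish. These *plateaus* are pairwise disjoint and have volume

$$v_j\asymp j^{-2p}q^{-j}.$$

The compact set $\mathcal C_\infty=\bigcap_j\bigcup_{|\omega|=j}\mathcal C_\omega$ meets no plateau. Its volume is $\prod_j(1-\delta_j)^p>1-\delta$.

Define

$$f=\sum_{j\ge1}\lambda_j\sum_{|\omega|=j}\omega_j\phi_\omega,\qquad c_\omega=\sum_{i\le|\omega|}\lambda_i\omega_i,\qquad J_\omega=[c_\omega,c_\omega+\lambda_{|\omega|}].$$

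By (A.1), $J_{\omega i}\subset J_\omega$, and intervals of the same level have disjoint interiors. We have $f=c_\omega$ on $\mathcal R_\omega$. If $W$ is uniform on $\mathcal C_\infty$, then $f(W)$ has the law $\pi$ of $\sum_j\lambda_j\omega_j$ with i.i.d. uniform digits. This law is carried by $J_\infty=\bigcap_j\bigcup_{|\omega|=j}J_\omega$. An interval of length at most $\lambda_j$ meets at most three intervals of level $j$, so

$$\pi[t,t+\lambda_j]\le3q^{-j}\quad\text{for all }t\text{ and }j.\tag{A.2}$$

**The bumps.** Let $a_j=32j\lambda_j$ and $\bar a_j=ja_j$, and note that $\bar a_j\to0$. Call a word of length $j\ge j_0$ *marked* if $2\bar a_j\le c_\omega\le1-2\bar a_j$. Cut each marked plateau into $H_j^p$ congruent cells of volume $u_j=v_j/H_j^p$.

Fix a smooth $[0,1]$-valued function $\varphi$ with compact support in $(0,1)^p$ and $\int\varphi\ge1/2$. Let $\varphi_{\omega,k}$ be its copy on the $k$th cell, with the argument rescaled. For integers $|x|\le j$ and $\theta\in[0,1]$, put

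$$\sigma_j(x)=(-1)^{x+1}4^{-j}\binom{2j}{j+x},\qquad \nu_{j,\theta}(x)=|\sigma_j(x)|+\theta\sigma_j(x).$$

Then $\sum_x|\sigma_j(x)|=1$, and

$$\sum_x\sigma_j(x)x^l=0\quad(0\le l<2j),\qquad \sum_x\sigma_j(x)x_+=4^{-j}\binom{2j-2}{j-1}\ge\frac1{8j}.\tag{A.3}$$

The first identity holds because a difference of order $2j$ annihilates polynomials of lower degree. The second follows by extracting the coefficient of $y^{j-1}$ in $(1+y)^{2j}(1+y)^{-2}$. The inequality holds because the central coefficient is the largest of $2j-1$ numbers with sum $4^{j-1}$. In particular, $\nu_{j,\theta}$ is a probability distribution.

Independently for each marked $\omega$, draw $\theta_\omega$ uniformly from $[0,1]$. Given $\theta_\omega$, draw the $\xi_{\omega,k}$ independently from $\nu_{j,\theta_\omega}$. Set

$$z_\omega=a_j\sum_k\xi_{\omega,k}\varphi_{\omega,k}.$$

**Breaking ties.** Let $\Omega=(0,1)^p\setminus\mathcal C_\infty$. Enumerate as $\chi_1,\chi_2,\dots$ the rational translates of rational dilates of $\varphi$ that have support in $\Omega$. At each point of $\Omega$, some $\chi_k$ has nonzero gradient. By compactness, the support of $\chi_k$ misses all cubes of some level $j(k)$. Let

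$$Z=\sum_k\zeta_kU_k\chi_k,$$

where the $U_k$ are further independent uniform variables on $[0,1]$ and $0<\zeta_k\le2^{-k}\lambda_{j(k)}$. We take $\zeta_k$ so small that $\zeta_k\chi_k$ has norm at most $2^{-k}$, both in $C^1$ and in the smoothness norm under consideration. Then $0\le Z\le\lambda_{j+1}$ on every cube of level $j$.

**The law.** Let

$$B=f+\sum_{\omega\text{ marked}}z_\omega+Z.$$

The series converge uniformly when grouped by level, so $B$ is continuous. At a point that lies in a cube of level $j$ but in none of level $j+1$,

$$f\le(q-1)\sum_{i=1}^{j+1}\lambda_i\le1-\lambda_{j+1}.$$

On $\mathcal C_\infty$ we have $Z=0$ and $f\le1$. Hence $0\le f+Z\le1$ everywhere. The definition of a marked word then gives $0\le B\le1$ and $0\le B-z_\omega\le1$.

Fix $\varepsilon_0\in(0,1/8]$. Under $P_B$, let $W$ be uniform, let $A$ follow $g$, and let $Y$ be Bernoulli with mean $1/2+\varepsilon_0A\{1+B(W)\}$. Put $S_B(t)=|\{B>t\}|$ and $t_B(\kappa)=\inf\{t:S_B(t)\le\kappa\}$. By (1),

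$$\tau_{P_B}(\kappa)=\varepsilon_0\{1+t_B(\kappa)\},\qquad \Psi_\kappa(P_B)=\tfrac12+\varepsilon_0\kappa+\varepsilon_0\Lambda_\kappa(B),$$

where $\Lambda_\kappa(B)=\min_{t\in[0,1]}\{\kappa t+\int(B-t)_+\}$. This minimum is attained at $t_B(\kappa)$.

**Lemma A.1.** *Almost surely, the law of $B(W)$ is $|\mathcal C_\infty|\,\pi$ plus an absolutely continuous measure, and $P_B$ is benign.*

*Proof.* On $\mathcal C_\infty$ we have $B=f$. On $\Omega$, the function $B-Z$ is locally a finite sum of smooth functions, so $B$ is continuously differentiable there.

Fix $w\in\Omega$ and choose $k$ with $\nabla\chi_k(w)\ne0$. Given all other variables, at most one value of $U_k$ makes $\nabla B(w)=0$. By Fubini's theorem, almost surely $\nabla B\ne0$ almost everywhere on $\Omega$. Near a point with nonzero gradient, $B$ can be used as a coordinate, so preimages of null sets are null there. The image of Lebesgue measure on $\Omega$ is therefore absolutely continuous. By (A.2), $\pi$ has no atoms. □

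**Lemma A.2.** *Let $n_j=\lfloor1/(u_j\bar a_j^2)\rfloor$ and $\Delta_j=v_j\lambda_j$. Fix an estimator $T$. For almost every $B$, and for almost every $\kappa$ with $t_B(\kappa)\in J_\infty$,*

$$P_B^{n_j}\left(|T_{n_j}(\kappa)-\Psi_\kappa(P_B)|\le\varepsilon_0\Delta_j/j^2\right)\to0.$$

*Proof.* After an affine transformation, we may regard $T$ as an estimator of $\Lambda_\kappa(B)$, with tolerance $\Delta_j/j^2$.

**Step 1: Confining the threshold.** For a marked word $\omega$ of length $j$, let $\mathcal F_\omega$ be generated by all the variables in the construction except $\theta_\omega$ and the $\xi_{\omega,k}$. The function $B^\omega=B-z_\omega$ is $\mathcal F_\omega$-measurable. So is the possibly empty interval

$$K_\omega=\big(S_{B^\omega}(c_\omega+\lambda_j)+v_j,\ \ S_{B^\omega}(c_\omega)-v_j\big).$$

We have $\|S_B-S_{B^\omega}\|_\infty\le v_j$. Also, $t_B(\kappa)\in(c_\omega,c_\omega+\lambda_j]$ if and only if $S_B(c_\omega+\lambda_j)\le\kappa<S_B(c_\omega)$. These facts have two consequences.

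First, if $\kappa\in K_\omega$, then $t_B(\kappa)\in(c_\omega,c_\omega+\lambda_j]$ for every value of $z_\omega$. In particular, the intervals $K_\omega$ of a given level are disjoint. Write $K^{(j)}$ for their union.

Second, the budgets outside $K_\omega$ with $t_B(\kappa)\in(c_\omega,c_\omega+\lambda_j]$ form a set of measure at most $4v_j$. Since $\sum_jq^jv_j<\infty$, almost every budget belongs to only finitely many of these sets.

By Lemma A.1 and (3), for almost every $\kappa$ the point $t_B(\kappa)$ is not an endpoint of any $J_\omega$. If such a point lies in $J_\infty$, it lies in $(0,1)$, so the word of length $j$ whose interval contains it is marked for all large $j$. Thus, almost surely,

$$\text{almost every }\kappa\text{ with }t_B(\kappa)\in J_\infty\text{ belongs to }K^{(j)}\text{ for all large }j.\tag{A.4}$$

In Steps 2 and 3 we fix a marked $\omega$ of length $j$, condition on $\mathcal F_\omega$, and fix $\kappa\in K_\omega$. We write $E_\theta$ for expectation given also $\theta_\omega=\theta$.

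**Step 2: The value increases with $\theta$.** Let $G(t)=\int_{\mathcal R_\omega}(B-t)_+$. By Step 1,

$$\Lambda_\kappa(B)=\min_{t\in J_\omega}\Big\{\kappa t+\int_{[0,1]^p\setminus\mathcal R_\omega}(B^\omega-t)_++G(t)\Big\}.$$

Let $\psi(\theta)$ be the same minimum with $E_\theta G(t)$ in place of $G(t)$. The function $\theta\mapsto E_\theta G(t)$ is affine, with slope

$$\sum_k\int_{\text{cell }k}\sum_x\sigma_j(x)\,\big(a_jx\varphi_{\omega,k}+c_\omega+Z-t\big)_+.$$

For $t\in J_\omega$, we have $|c_\omega+Z-t|\le\lambda_j$ on $\mathcal R_\omega$. By (A.3), the slope is at least $v_j\{a_j/(16j)-\lambda_j\}=\Delta_j$. Taking minima over $t$ gives

$$\psi(\theta')-\psi(\theta)\ge(\theta'-\theta)\Delta_j\quad\text{for }\theta'\ge\theta.\tag{A.5}$$

Given $\theta$, the variable $G(c_\omega)$ is a sum of $H_j^p$ independent terms, each confined to an interval of length $2\bar a_ju_j$. Its standard deviation is at most $\bar a_jv_jH_j^{-p/2}$. In the same way, $V(t)=|\mathcal R_\omega\cap\{B>t\}|$ has standard deviation at most $v_jH_j^{-p/2}$. Since $G(t)=G(c_\omega)-\int_{c_\omega}^tV$,

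$$E_\theta|\Lambda_\kappa(B)-\psi(\theta)|\le E_\theta\sup_{t\in J_\omega}|G(t)-E_\theta G(t)|\le(\bar a_j+\lambda_j)v_jH_j^{-p/2}\le33j^2\Delta_jH_j^{-p/2}.\tag{A.6}$$

**Step 3: The data say little about $\theta$.** Let $\mathbb P_\theta$ be the law of $n_j$ observations given $\theta_\omega=\theta$, with the $\xi_{\omega,k}$ integrated out. We compute likelihood ratios against $P_{B^\omega}^{n_j}$, and write $E^\circ$ for expectation under that law. Its outcome means $Q_i=1/2+\varepsilon_0A_i\{1+B^\omega(W_i)\}$ lie in $[1/2,3/4]$. Define

$$X_{ik}=\varepsilon_0a_jA_i\varphi_{\omega,k}(W_i)\frac{Y_i-Q_i}{Q_i(1-Q_i)}.$$

For each $k$, these variables are i.i.d. and centered under $E^\circ$, with $E^\circ X_{ik}^2\le(16/3)\varepsilon_0^2a_j^2u_j\le a_j^2u_j$. The likelihood ratio of $\mathbb P_\theta$ is $\prod_kL_{k,\theta}$, where

$$L_{k,\theta}=\sum_x\nu_{j,\theta}(x)\prod_{i=1}^{n_j}(1+xX_{ik}).$$

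Expand $\prod_i(1+xX_{ik})=\sum_lx^l\Sigma_{k,l}$. The elementary symmetric polynomials $\Sigma_{k,l}$ are orthogonal for different $l$, and

$$E^\circ\Sigma_{k,l}^2=\binom{n_j}{l}(E^\circ X_{1k}^2)^l\le\frac{(n_ja_j^2u_j)^l}{l!}.$$

By (A.3), the terms with $l<2j$ cancel in $L_{k,\theta}-L_{k,0}$. For the others we use $|\sum_x\sigma_j(x)x^l|\le j^l$. Since $n_j\bar a_j^2u_j\le1$,

$$E^\circ(L_{k,\theta}-L_{k,0})^2\le\sum_{l\ge2j}\frac{(n_j\bar a_j^2u_j)^l}{l!}\le\frac2{(2j)!}.$$

Given all the $(W_i,A_i)$, factors from different cells depend on disjoint sets of outcomes. They are thus conditionally independent, and each is nonnegative with conditional mean one. Telescoping the product gives

$$\|\mathbb P_\theta-\mathbb P_0\|_1\le\sum_kE^\circ|L_{k,\theta}-L_{k,0}|\le H_j^p\{2/(2j)!\}^{1/2}.\tag{A.7}$$

**Step 4: Combining the levels.** By (A.5), for any number $y$ the set $\{\theta:|y-\psi(\theta)|\le2\Delta_j/j^2\}$ has measure at most $4/j^2$. Therefore

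$$\int_0^1\mathbb P_0\big(|T_{n_j}(\kappa)-\psi(\theta)|\le2\Delta_j/j^2\big)\,d\theta\le4/j^2.$$

Use (A.7) to replace $\mathbb P_0$ by $\mathbb P_\theta$, and apply Markov's inequality to (A.6). For $\kappa\in K_\omega$, the conditional probability given $\mathcal F_\omega$ that $|T_{n_j}(\kappa)-\Lambda_\kappa(B)|\le\Delta_j/j^2$ is then at most

$$\epsilon_j=4/j^2+H_j^p\{2/(2j)!\}^{1/2}+33j^4H_j^{-p/2}.$$

By (A.1), $\sum_j\epsilon_j<\infty$. Each $K_\omega$ is $\mathcal F_\omega$-measurable, and the lengths of these intervals at a given level sum to at most one. Hence

$$E\int_0^1\sum_{j\ge j_0}I(\kappa\in K^{(j)})\,P_B^{n_j}\big(|T_{n_j}(\kappa)-\Lambda_\kappa(B)|\le\Delta_j/j^2\big)\,d\kappa\le\sum_{j\ge j_0}\epsilon_j<\infty.$$

The series under the integral therefore converges for almost every $(B,\kappa)$. Together with (A.4), this proves the lemma. □

*Proof of Theorem 4.* Here $0<s\le p/(2\beta)$, and $s>1$ exactly when $\gamma>2r$. Choose

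$$\lambda_j=\begin{cases}q^{-j/s}\,2^{-\sqrt j},&s\le1,\\ q^{-j},&s>1,\end{cases}\qquad H_j=\left\lfloor j^{-2}2^{-j}(j^4\lambda_j)^{-1/\beta}\right\rfloor.$$

In both cases $\lambda_j\le2^{-2\beta j}$, and (A.1) holds for $j_0$ large enough.

**Step 1: Smoothness.** If the derivatives of a function of each order $k\le\lceil\beta\rceil$ are $O(ah^{-k})$, with $h\le1$, then its $C^\beta$ norm is $O(ah^{-\beta})$. Terms of the same level have disjoint supports. Level $j$ of $f$ thus has norm $O(\lambda_jj^{2\beta}2^{\beta j})$, which is summable.

The cells of level $j$ have side of order $(j^4\lambda_j)^{1/\beta}$. The bumps of that level therefore have total norm $O\{\bar a_j/(j^4\lambda_j)\}=O(j^{-2})$. Hence $\|B\|_{C^\beta}$ is bounded by a deterministic constant, and $P_B\in\mathcal M_\beta$. The norm of the blip is $O(\varepsilon_0)$.

**Step 2: The rate.** Up to factors bounded above and below by powers of $j$, we have $u_j\approx\lambda_j^{p/\beta}$, $n_j\approx\lambda_j^{-1/r}$ and $\Delta_j\approx q^{-j}\lambda_j$. So, for some $C'$ and all large $j$,

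$$n_j^\gamma\Delta_j/j^2\ge j^{-C'}\lambda_j^{-s}q^{-j}.$$

The factor $\lambda_j^{-s}q^{-j}$ equals $2^{s\sqrt j}$ if $s\le1$, and $q^{(s-1)j}$ if $s>1$. The right side tends to infinity in both cases.

Choose a realization of $B$ for which Lemmas A.1 and A.2 both hold, and let $P=P_B$. Let $K$ be the set of budgets with $t_B(\kappa)\in J_\infty$ at which the conclusion of Lemma A.2 holds. Then (5) follows. By (3), $|K|\ge|\mathcal C_\infty|>1-\delta$, which is i).

**Step 3: The dimension.** Fix $0<s'<\min\{1,s\}$. Then $q^{-j}=O(\lambda_{j+1}^{s'})$. Applying (A.2) to lengths in $(\lambda_{j+1},\lambda_j]$ gives a constant $C_{s'}$ with $\pi(J)\le C_{s'}|J|^{s'}$ for every interval $J$.

Let $F$ be the union of countably many intervals $J_i$ covering $t_B(K)$. The budgets with $t_B(\kappa)\in J_\infty\setminus F$ form a null set. By (3) and Lemma A.1, $\pi(F)=1$. Hence $\sum_i|J_i|^{s'}\ge1/C_{s'}$, and so $\dim t_B(K)\ge s'$. Since $\tau_P(K)$ is a nondegenerate affine image of $t_B(K)$, this proves ii).

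**Step 4: The case $s>1$.** Here $J_\infty=[0,1]$ and $\pi$ is the uniform distribution. Since $0\le B\le1$, we get $|K|=1$. By Lemma A.1, $B(W)$ has a density that is at least $1-\delta$ on $[0,1]$. This is iii). □

*Proof of Corollary 5.* Theorem 3 gives $\tau_P(\mathcal K_\gamma(\hat\Psi,P))\subset F_s(P)$ for every $P\in\mathcal M_\beta$. For any $T$ and $\delta$, the set $K$ of Theorem 4 is contained in $\mathcal K_\gamma(T,P)$. □

*Proof of Theorem 6 i).* We use two published facts.

- The Denjoy–Carleman theorem (Hörmander, 1990, Section 1.3): if $\sum_k M_{k-1}/M_k=\infty$, a function $h$ on an interval that satisfies $|h^{(k)}|\le C^{k+1}M_k$ for all $k$ and vanishes to infinite order at a point is identically zero.
- The sublevel set estimate (Carbery et al., 1999): if $k\ge1$ and $|h^{(k)}|\ge c>0$ on an interval, then the subset where $|h|\le t$ has measure at most $C_k(t/c)^{1/k}$.

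We choose $b_n$ by the method of Lepski (1991). Let $b_{n,k}$ be the estimate in (4) for $\beta=k$, and let $e_{n,k}=n^{-k/(2k+p)}\log n$. Take $b_n=b_{n,\hat k}$, where $\hat k$ is the largest $k\le n$ such that $\|b_{n,k}-b_{n,l}\|_\infty\le2e_{n,l}$ for all $l\le k$.

Fix $k$. Since $b$ is infinitely smooth, with probability approaching one $\|b_{n,l}-b\|_\infty\le e_{n,l}$ for all $l\le k$. On that event $\hat k\ge k$ and $\|b_n-b\|_\infty\le3e_{n,k}$. Lemma 2 thus applies with $e_n=3e_{n,k}$, for any fixed $k$.

If $b$ is constant, then $\rho_n=0$ for large $n$, and the error is $O_P(n^{-1/2})$.

Suppose that $b$ is not constant, and let $\tau=\tau_P(\kappa)$. Applying the Denjoy–Carleman theorem along segments shows that $b-\tau$ vanishes to infinite order at no point of the cube. Every point therefore has a convex relative neighborhood on which either $b-\tau$, or one of its directional derivatives of some positive order, is bounded away from zero. Apply the sublevel set estimate on lines in that direction. Fubini's theorem, compactness and M2) give $\mu[\tau-t,\tau+t]=O(t^a)$ for some $a>0$. Thus there is no atom at $\tau$, and $\rho_n=O(e_{n,k}^{1+a})=o(n^{-1/2})$ for $k$ large enough. Lemma 2 gives efficiency. □

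*Proof of Theorem 6 ii).* We use the norm $\|h\|_M=\sup_\alpha\|\partial^\alpha h\|_\infty/M_{|\alpha|}$.

We first choose cutoffs of finite norm by the standard infinite convolution (Hörmander, 1990, Section 1.3). Since $\sum_kM_{k-1}/M_k<\infty$, there is a summable positive sequence $(y_k)$ with $y_kM_k/M_{k-1}\to\infty$. Take as mollifier the convolution of the uniform distributions on $[-y_k,y_k]$. Mollifying the indicator of an interval at scale $t$ gives a function whose $k$th derivative is bounded by $t^{-k}/(y_1\cdots y_k)$. For each fixed $t>0$, this bound is $O(M_k)$ as $k\to\infty$.

Log-convexity gives $M_{k_1}\cdots M_{k_p}\le M_{k_1+\cdots+k_p}$. Tensor products of these functions, and all their dilates, therefore have finite norm. We use such products for $\phi_\omega$ and $\varphi$.

Take $j_0=1$ and $H_j=4^j$. The cutoffs and cell shapes then do not depend on the heights. Choose $\lambda_j\le\lambda_{j-1}/q$ successively, so small that $u_j\bar a_j^2\le1$ and that the staircase and bump terms of level $j$ have total norm at most $2^{-j}$. We require this whichever words are marked and whatever the values of the $\xi_{\omega,k}$. Then $\|B\|_M<\infty$, so $P_B\in\mathcal M\{M\}$.

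Since $n_j\ge1/(2u_j\bar a_j^2)$, the heights cancel in the relevant ratio:

$$\frac{\sqrt{n_j}\,\Delta_j}{j^2}\ge\frac{(v_jH_j^p)^{1/2}}{32\sqrt2\,j^4}\asymp2^{jp/2}j^{-p-4}\to\infty.$$

Choose $B$ and $K$ from Lemmas A.1 and A.2, as in the proof of Theorem 4. This gives (5) with $\gamma=1/2$ and $|K|>1-\delta$. □
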